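# The Price of Avoiding Backfire in LLM Detection: Tight Bounds for Gaussian Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions deploy LLM detectors to discourage LLM use, but Jagadeesan, Hashimoto, and Kleinberg (2026) showed that a detector can backfire and lead strategic users to rely on the LLM more. Their detector thresholds a single attribute, and they also prove that it cannot backfire under standard post-processing costs. In this work, we determine how far that guarantee extends to deterministic detectors that use many attributes. When quality has diminishing returns and editing has a positive net marginal cost, we show that every detector with a non-convex acceptance region raises the usage, and lowers the quality, of some user whom it classifies correctly. If outputs are Gaussian and the LLM's covariance is smaller than that of humans, this yields an exact ceiling: a detector that avoids backfire is no more accurate than the best linear threshold, even when unrestricted detection is nearly perfect. For a class of symmetric populations, we also prove a tight trade-off between the fractions of users whose usage falls and rises. It holds for every detector, up to an error term that is small when penalties are mild or post-processing is cheap.

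## 1 Introduction

As detectors of LLM-generated content spread through schools and conferences, they are mostly compared by how well they separate human-written from LLM-written text. An institution that adopts a detector usually wants something else, namely to change how people work. Users can respond by delegating less to the LLM, but they can also edit their output until it passes.

Jagadeesan, Hashimoto, and Kleinberg (2026), henceforth JHK, model this joint decision for a detector that thresholds one attribute. They show that detection can increase a user's LLM usage. This requires rather special costs: by their Corollary 1, it never happens if the cost of an edit is a convex function of its size. One might therefore hope that, under ordinary costs, institutions can improve their detectors without fear of backfire.

In this work, we show where this hope fails. We keep JHK's description of the user's workflow and let the detector accept an arbitrary closed set of outputs (Section 2). We call a detector *safe* if it never increases the usage of a user whom it classifies correctly. Our results are as follows.

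- **Individual users:** Every safe detector has a convex acceptance region (Section 3; Theorem 1). Otherwise, at every positive penalty, some correctly classified user delegates more, produces worse output, and escapes detection. This requires diminishing returns in quality and finite post-processing costs with a positive net marginal cost. When the detected attributes do not affect quality and costs are a norm, convexity is also sufficient.

- **Accuracy:** If outputs are Gaussian and the LLM has the smaller covariance, no safe detector beats the best linear threshold at any false positive rate (Section 4; Theorem 2). The bound is tight, and the covariance condition cannot be weakened. In one example, an unrestricted detector has both error rates below 0.1%, while a safe detector with 1% false positives catches under 0.5% of LLM outputs. A related bound covers Gaussian mixtures and reward-tuned LLMs (Theorem 3).

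- **Population usage:** In a class of symmetric populations, we bound the fraction of users that any detector deters by a function of the fraction that it pushes toward the LLM (Section 5; Theorem 4). Linear thresholds attain the bound in the limit. If human and LLM outputs have the same mean, no detector changes average usage, up to an error that is small when penalties are mild or post-processing is cheap.

Altogether, in the Gaussian setting above, the one-dimensional detector that JHK study is already the most accurate detector for which their guarantee can hold, provided that its attribute is the right linear score.

### 1.1 Related Work

Our results connect to *strategic classification*, *limits of LLM detection*, and *Gaussian comparison inequalities*.

**Strategic classification.** The closest work is JHK, whose model of post-processing builds on Hardt et al. (2016). They prove that usage can rise and that quality can fall, under mutually exclusive conditions. We obtain both effects for the same user, and our bounds range over detectors. Kleinberg and Raghavan (2020) show that linear mechanisms suffice to incentivize effort in a different model. Trachtenberg and Rosenfeld (2025) show that gaming restricts the decision boundaries that non-linear classifiers can induce. Our ceiling applies to accuracy *before* gaming, and comes from a constraint on the choice of how much to delegate.

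**Limits of LLM detection.** Sadasivan et al. (2025) bound detection accuracy by the total variation distance between human and LLM text, and Garland (2026) derives limits from the overlap between LLM text and a diverse student population. Our bounds persist when the two distributions have almost no overlap. They rely instead on LLM outputs being less diverse, an assumption motivated by Padmakumar and He (2024) and Kirk et al. (2024).

**Gaussian comparison inequalities.** Fogarty (2026) shows that shrinking the covariance of a centered Gaussian cannot lower the probability of a convex set whose probability is at least 1/2. Like that work, we use the concavity under translations given by Ehrhard's inequality. We need the exact extremal value for arbitrary means and levels, together with a converse. The probabilistic input to Theorem 3 is a lemma of Song (2026) combined with Caffarelli (2000).

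## 2 Model

We follow JHK, but allow general detectors, non-separable costs, and edits in any direction. In exchange, we assume some strict concavity and a quantitative form of their condition that editing is not worthwhile on its own.

### 2.1 Output Detection and Quality

An output is a vector $z=(x,y)\in\mathbb R^d\times\mathbb R^{D-d}$, where $1\le d\le D$ and $x$ lists the *detected attributes*. A detector is a nonempty closed *acceptance region* $A\subseteq\mathbb R^d$. It flags outputs according to $F(z)=1[x\notin A]$, and a flagged user pays a penalty $\beta>0$. JHK's detector has $d=1$ and $A=(-\infty,\nu]$.

Quality is a concave, continuously differentiable function $Q$ with diminishing returns in the following sense.

**(A1)** Either $Q$ is strictly concave, or $D>d$ and $Q(x,y)=Q_1(x)+Q_2(y)$ with $Q_2$ strictly concave.

### 2.2 User Types

A type $(h,\ell,\gamma)$ consists of a human output $h\in\mathbb R^D$, an LLM output $\ell\in\mathbb R^D$, and a production cost $\gamma\ge0$. Delegating a fraction $\alpha\in[0,1]$ of the work yields the draft $m(\alpha)=(1-\alpha)h+\alpha\ell$.

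A type is *correctly classified* if there is $\bar\alpha\in[0,1)$ such that $m(\alpha)$ is flagged exactly when $\alpha>\bar\alpha$. Such a user's own work passes, their LLM output is flagged, and the verdict changes only once in between. For JHK's detector these are the types with $h_1\le\nu<\ell_1$, a subset of the types that their guarantee covers.

### 2.3 User Workflow Decisions

The user chooses $\alpha$ and a final output $z\in\mathbb R^D$ to maximize
$$Q(z)-\beta F(z)-\gamma(1-\alpha)-C(m(\alpha),z),$$
breaking ties toward lower $\alpha$. Let $c(m,z)=C(m,z)+Q(m)-Q(z)$ be the *net cost* of an edit. We assume:

**(A2)** $C$ is finite, nonnegative, and continuous, with $C(m,m)=0$.

**(A3)** For each bounded set of drafts $m$, there is $\kappa>0$ such that $c(m,z)\ge\kappa\|m-z\|_2$ for all $z$.

Without a detector the user does not edit, and their *baseline usage* is the smallest maximizer of $Q(m(\alpha))+\gamma\alpha$. A detector is **safe** at penalty $\beta$ if no correctly classified type chooses a usage strictly above its baseline.

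### 2.4 Illustrative Examples

**Example 1 (the style model).** Suppose that the detector reads stylistic attributes that do not affect quality. Let $D=d+1$, let $Q(x,y)=-y^2/2$, and let
$$C\big((x,y),(x',y')\big)=C_0(x,x')+|y-y'|+\tfrac12|y^2-y'^2|.$$
Here $C_0$ is any cost that satisfies (A2) and the lower bound in (A3). Then (A1)–(A3) hold, and users never edit $y$. We say that the model has *norm costs* if $C_0(x,x')=\|x-x'\|_*$ for some norm $\|\cdot\|_*$.

**Example 2 (a typicality detector).** Perplexity-based detectors flag text that is too predictable. As a stylized version, let $d=2000$, and let the detected attributes be $\mathcal N(0,I)$ for humans and $\mathcal N(0,0.81I)$ for the LLM. The detector that flags $\|x\|_2<0.95\sqrt d$ is a likelihood ratio test, and both of its error rates are below 0.1%.

## 3 Impact on Individual Users

One might expect a detector to deter at least those users on whom it makes no mistakes. The following result shows that this depends on the shape of its acceptance region.

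**Theorem 1.** *Fix $\beta>0$ and assume (A1)–(A3).*

1. *If $A$ is not convex, there is a correctly classified type for which every optimal decision has strictly higher usage and strictly lower quality than the baseline, and is not flagged.*
2. *If $A$ is not convex, then in the style model, for every $\epsilon>0$, this type can be chosen so that usage rises from below $1/2+\epsilon$ to above $1-\epsilon$.*
3. *In the style model with norm costs, a detector is safe if and only if $A$ is convex.*

**Proof sketch of Theorem 1.** If $A$ is not convex, some open ball of flagged outputs touches $A$ at two points. We place the human output at one of them and the LLM output just short of the other. Every draft that uses the LLM is flagged, but drafts near the LLM end are very cheap to repair. A user whose baseline is near that end saves a first-order amount of editing by delegating more, and loses only a lower-order amount of utility. The proof is in Appendix B.

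**Illustrative example.** The detector in Example 2 flags a ball, so it is unsafe at every penalty. A blend of two outputs can be more typical than either one, and the cheapest way for a heavy LLM user to look less typical may be to stop blending.

**Implications for institutions.** Correct verdicts do not imply correct incentives. Users respond to the cost of evading a verdict, and this cost can fall with usage while the verdict stays the same.

## 4 Impact on Accuracy

We next ask how much accuracy safety costs. Let $H$ and $L$ be the distributions of the detected attributes of unedited human and LLM outputs. Write $\mathrm{FPR}=H(A^c)$ and $\mathrm{TPR}=L(A^c)$, and let $\Phi$ be the standard normal distribution function.

### 4.1 Exact ceiling for Gaussian outputs

Let $H=\mathcal N(\mu_H,\Sigma_H)$ and $L=\mathcal N(\mu_L,\Sigma_L)$ be nondegenerate. At false positive rate $\delta\in(0,1)$, the best half-space has true positive rate
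$$R(\delta)=\max_{u\ne0}\ \Phi\left(\frac{u^\top(\mu_L-\mu_H)+\Phi^{-1}(\delta)\sqrt{u^\top\Sigma_Hu}}{\sqrt{u^\top\Sigma_Lu}}\right).$$

**Theorem 2.** *Fix $\beta>0$, $\delta\in(0,1)$, and nondegenerate Gaussians $H$ and $L$.*

1. *Suppose that $\Sigma_L\preceq\Sigma_H$. Under (A1)–(A3), every safe detector with $\mathrm{FPR}\le\delta$ has $\mathrm{TPR}\le R(\delta)$. In the style model with norm costs, a safe detector attains this bound.*
2. *Suppose that $\Sigma_L\not\preceq\Sigma_H$. In the style model with norm costs, some safe detector has $\mathrm{FPR}\le\delta$ and $\mathrm{TPR}>R(\delta)$.*

To interpret the bound, let $\Sigma_L=\sigma^2\Sigma_H$ with $\sigma<1$, and let $\Delta=\|\Sigma_H^{-1/2}(\mu_L-\mu_H)\|_2$. Then
$$R(\delta)=\Phi\left(\frac{\Delta+\Phi^{-1}(\delta)}{\sigma}\right).$$
For fixed $\Delta$ and $\sigma$, this does not depend on $d$. In contrast, a test based on the norm has vanishing errors as $d\to\infty$. In Example 2, we have $R(0.01)<0.005$, so at this level every safe detector does worse than flagging at random.

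**Proof sketch of Theorem 2.** By Theorem 1, it suffices to consider convex regions. We pass from $H$ to $L$ in two steps. We first shrink $H$ uniformly until it matches $L$ in some direction, and then remove the remaining variance. The Ehrhard–Borell inequality controls both steps. The matching direction lets us turn the resulting bound into the performance of an actual half-space. For the converse, we trim the best half-space far out in a direction where $L$ has the heavier tail. The proof is in Appendix C.

### 4.2 Mixtures and reward-tuned LLMs

Human writing covers many topics, so a single Gaussian is restrictive. Moreover, KL-regularized reward maximization reweights a base distribution by the exponential of the reward, which need not preserve Gaussianity. The next result allows both features. Define
$$T_\Delta(p)=\Phi\big(\Phi^{-1}(p)+\Delta\big),\qquad T_\Delta(0)=0,\quad T_\Delta(1)=1.$$

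**Theorem 3.** *Assume (A1)–(A3). Let $H=\sum_j\pi_jH_j$ and $L=\sum_j\pi_jL_j$ be finite mixtures, where each $H_j=\mathcal N(\mu_j,\Sigma_j)$ is nondegenerate. Suppose that $dL_j/dH_j\propto e^{r_j}$ for a concave $r_j:\mathbb R^d\to\mathbb R$, and that the mean $\mu_j'$ of $L_j$ satisfies $\|\Sigma_j^{-1/2}(\mu'_j-\mu_j)\|_2\le\Delta$. Then every detector that is safe at some $\beta>0$ satisfies*
$$\mathrm{TPR}\le2\,T_\Delta(\mathrm{FPR}).$$
*The factor 2 cannot be replaced by a smaller constant.*

**Implications for institutions.** In these settings, a safe detector can exploit a systematic shift, such as the overuse of certain words. It cannot accumulate evidence from the fact that LLM text varies less across many attributes.

## 5 Impact on Population Usage

Safety is a worst-case requirement, and the user in Theorem 1 could be rare. We now give populations in which backfire cannot be confined to a few users.

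### 5.1 Mirrored populations

We work in the style model. Fix $k>0$ and $\alpha_0\in[1/2,1)$, and let $\underline\alpha=2\alpha_0-1$. Draw the following independently:

- a vector $X$ with any density on $\mathbb R^d$;
- a nondegenerate Gaussian vector $W\sim\mathcal N(\mu,\Sigma_W)$;
- a number $a$ with a density on $[\underline\alpha,1]$ that is symmetric about $\alpha_0$.

A *mirrored population* consists of the random types
$$h=(X-\alpha_0W,\ 0),\qquad \ell=\big(X+(1-\alpha_0)W,\ \sqrt k\big),\qquad\gamma=ka.$$
The baseline usage of this type is $a$, and $k$ measures how strongly the user prefers it. Let $\theta=\|\Sigma_W^{-1/2}\mu\|_2$. Then $\Phi(\theta)$ is the largest fraction of users for whom a single linear score of $x$ ranks the LLM output above the human output.

These populations arise from the distributions in Section 4.

**Proposition 1.** *Let $H$ and $L$ be nondegenerate Gaussians. If $\Sigma_L=\sigma^2\Sigma_H$ with $\sigma\le1$, then independent draws from $H$ and $L$ are the detected attributes of a mirrored population with $\alpha_0=1/(1+\sigma^2)$ and $\theta=\Delta/\sqrt{1+\sigma^2}$. If $\Sigma_L\prec\Sigma_H$, then some mirrored population has marginals $H$ and $L$.*

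### 5.2 Trade-off between deterrence and backfire

In this section we also allow *randomized* detectors, given by a lower semicontinuous flagging probability $F:\mathbb R^d\to[0,1]$. Let $\alpha$ be the user's usage under detection. For $s\ge0$, define
$$\mathrm{Down}_s=\mathbb P[\alpha<a-s],\qquad\mathrm{Up}_s=\mathbb P[\alpha>a+s],\qquad\mathrm{Exit}=\mathbb P[\alpha<\underline\alpha].$$
For a deterministic detector, let $\mathrm{Game}$ be the fraction of users whose baseline draft is flagged and can be edited into $A$ for less than $\beta$.

**Theorem 4.** *Fix a mirrored population, a cost $C_0$, a penalty $\beta>0$, and a possibly randomized detector.*

1. *For every $s\ge0$, we have $\mathrm{Down}_s\le T_{2\theta}(\mathrm{Up}_s+\mathrm{Exit})+\mathrm{Exit}$.*
2. *If $\mu=0$, then $|\mathbb E[\alpha]-\mathbb E[a]|\le\mathrm{Exit}$.*
3. *For norm costs and a deterministic detector, $\mathrm{Up}_0\ge\mathrm{Game}-\Phi(\theta)-\mathrm{Exit}$.*
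4. *Suppose that $a\ge\underline\alpha+\eta$ almost surely, where $\eta>0$. If $\beta\le k\eta^2/2$, then $\mathrm{Exit}=0$. For norm costs and every $\beta$, we have $\mathrm{Exit}\le\mathbb P[\|W\|_*>k\eta]$.*

Part 3 is the population analogue of Theorem 2. Up to $\mathrm{Exit}$, any excess of $\mathrm{Game}$ over the linear benchmark $\Phi(\theta)$ is matched by at least as many users who increase their usage. Parts 1 and 3 are tight.

**Proposition 2.** *Fix a mirrored population with $a\ge\underline\alpha+\eta$ almost surely for some $\eta>0$. For all $\tau\ge0$ and $\epsilon>0$, there are a norm cost, a penalty, a half-space detector, and $s\ge0$ such that $\mathrm{Exit}=0$, $\mathrm{Game}\ge1-\epsilon$, and*
$$|\mathrm{Down}_s-\Phi(\theta-\tau)|\le\epsilon,\qquad|\mathrm{Up}_s-\Phi(-\theta-\tau)|\le\epsilon.$$
*When $\tau=0$, we can take $s=0$.*

**Proof sketch of Theorem 4.** We pair each user with one who has the same baseline value of $x$, but for whom delegation moves $x$ in the opposite direction. The detector pushes both toward the same $x$, so one delegates less exactly when the other delegates more. The Neyman–Pearson lemma limits how much more common the first kind of user can be than the second. The pairing breaks only for users who drop below $\underline\alpha$. The proofs are in Appendix D.

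**Illustrative example.** Draw the two outputs in Example 2 independently, so that $\theta=0$ and $\underline\alpha\approx0.105$. Let $a$ be uniform on $[\underline\alpha+0.2,\ 0.8]$, let $k=10$, and let $\|\cdot\|_*=\|\cdot\|_2/\sqrt d$. Part 4 and a Chernoff bound give
$$\mathrm{Exit}\le\mathbb P[\chi^2_d>2.2d]<10^{-50}.$$
So no detector, at any penalty, changes average usage by more than $10^{-50}$. Given $a$, the detected attributes of the baseline draft are centered with covariance at most $0.56I$. The typicality detector with $\beta=1$ therefore has $1-\mathrm{Game}\le\mathbb P[\chi_d^2>1.6d]<10^{-50}$. This detector is 99.9% accurate, and it increases the usage of more than 49.9% of users.

The term $\mathrm{Exit}$ cannot be removed. If both the penalty and the cost of editing grow without bound in this example, nearly all users drop below $\underline\alpha$.

**Implications for institutions.** In these populations, when editing is cheap, the limit on deterrence is set by $\theta$, however accurate the detector is. Going past it requires driving users out of the range $[\underline\alpha,1]$.

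## 6 Discussion

We study whether the guarantee that detection does not increase LLM usage survives the move to richer detectors. Under our assumptions, it can survive only for convex acceptance regions. For Gaussian outputs with a less diverse LLM, these regions are no more accurate than a linear threshold. In mirrored populations, linear thresholds also determine the best trade-off between deterrence and backfire.

**Model discussion and limitations.** Convexity refers to the embedding in which collaboration is linear interpolation. If a statistic such as perplexity itself interpolates linearly, it is a coordinate of that embedding, and the ceiling may be high. Theorems 1–3 concern deterministic detectors. Theorem 4 allows randomization, but relies on the symmetry of the population, and we do not claim it for every joint distribution of human and LLM outputs. Measuring how real drafts move as users delegate more would help determine when these bounds bind.

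## A Key objects and auxiliary results

**The burden of a draft.** Define
$$B(m)=\min_z\,\{c(m,z)+\beta F(z)\}\in[0,\beta].$$
By (A3), only outputs with $\|z-m\|_2\le\beta/\kappa$ matter. Since $F$ is lower semicontinuous, the minimum is attained. Since $c$ is uniformly continuous on compact sets, $B$ is continuous. The user's usage is therefore well defined, as the smallest maximizer of
$$Q(m(\alpha))+\gamma\alpha-B(m(\alpha)).\tag{1}$$

In the style model, the burden depends only on $x$:
$$B(x)=\min_{x'}\{C_0(x,x')+\beta F(x')\}.$$
With norm costs, $B$ is 1-Lipschitz in $\|\cdot\|_*$. If the detector is also deterministic, then $B(x)=\min\{\beta,\operatorname{dist}_*(x,A)\}$.

**Known results.** Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^d$. We use four facts.

**(F1)** (Bunt–Motzkin theorem; Motzkin, 1935.) If $A\subseteq\mathbb R^d$ is nonempty, closed, and not convex, then some point has two distinct Euclidean nearest points in $A$.

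**(F2)** (Ehrhard, 1983; Borell, 2008.) Let $K_1,K_2$ be closed convex sets with $\Gamma(K_i)\in(0,1)$. If $\lambda_1,\lambda_2>0$ satisfy $\lambda_1+\lambda_2\ge1$ and $|\lambda_1-\lambda_2|\le1$, then
$$\Phi^{-1}\big(\Gamma(\lambda_1K_1+\lambda_2K_2)\big)\ge\lambda_1\Phi^{-1}(\Gamma(K_1))+\lambda_2\Phi^{-1}(\Gamma(K_2)).$$
Taking $K_1=K_2=K$ and $\lambda_1=\lambda_2=r/2$ gives $\Phi^{-1}(\Gamma(rK))\ge r\,\Phi^{-1}(\Gamma(K))$ for $r\ge1$.

**(F3)** (Neyman–Pearson lemma.) Let $P$ and $P'$ be Gaussians with a common nondegenerate covariance, whose means are at Mahalanobis distance at most $\Delta$. Then $P(E)\le T_\Delta(P'(E))$ for every event $E$. The event may also depend on independent randomness that has the same law under both.

**(F4)** (Caffarelli, 2000; Song, 2026, Lemma 2.4.) If $Y$ has a log-concave density with respect to $\Gamma$, then its law is a 1-Lipschitz image of $\Gamma$. Consequently, $Y-\mathbb EY$ has the law of $(G_1+G_2)/2$ for some coupling of $G_1,G_2\sim\Gamma$.

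## B Proofs for Section 3

### B.1 Proof of Theorem 1, part 1

**A chord with a large burden.** By (F1), some point $o$ has distinct nearest points $x^0,x^1\in A$, at distance $\rho>0$. Let $\lambda=\|x^1-x^0\|_2$ and $x(s)=(1-s)x^0+sx^1$. Since $\|x(s)-o\|_2^2=\rho^2-s(1-s)\lambda^2$, for $s\in[0,1]$ we have
$$\operatorname{dist}(x(s),A)\ge\rho-\sqrt{\rho^2-s(1-s)\lambda^2}\ge\frac{\lambda^2}{2\rho}\,s(1-s).$$

Extend $x^0,x^1$ to points $z^0,z^1\in\mathbb R^D$, with distinct $y$-coordinates if $D>d$. Let $p(s)=(1-s)z^0+sz^1$ and $q(s)=Q(p(s))$. By (A1), $q$ is strictly concave. After swapping the endpoints if necessary, $q(1)\le q(0)$, and hence $q'(1)<0$.

Take $\kappa$ from (A3) for this segment, and let $b=\min\{\beta,\kappa\lambda^2/(2\rho)\}>0$. Any output is either flagged or has its detected attributes in $A$, so
$$B(p(s))\ge b\,s(1-s).\tag{2}$$

**Choice of baseline.** For $a\in(1/2,1)$, let $g(s)=q(s)-q'(a)s$, which is uniquely maximized at $a$. As $a\to1$,
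$$q'(a)\to q'(1)<0,\qquad g'(1)\to0,\qquad g(1)-g(\tfrac12)\to q(1)-q(\tfrac12)-\tfrac12q'(1)>0.$$
Fix $a$ such that $q'(a)<0$, $|g'(1)|<b/2$, and $g(1)>g(1/2)$. We claim that
$$g(s)-b\,s(1-s)<g(1)\qquad\text{for all }s\in[0,1).\tag{3}$$
For $s\le1/2$, this holds because $g(s)\le g(1/2)$. For $s\in[1/2,1)$, concavity gives $g(s)\le g(1)+|g'(1)|(1-s)<g(1)+bs(1-s)$.

**The type.** For $\tau\in(a,1)$, let $h=z^0$, $\ell=p(\tau)$, and $\gamma=-\tau q'(a)>0$. This type is correctly classified with $\bar\alpha=0$. Writing $s=\tau\alpha$, its utility equals, up to a constant,
$$g(s)-c(p(s),z)-\beta F(z).$$
Its baseline usage is $a/\tau$, and its baseline quality is $q(a)$.

**Behavior under detection.** Let $(s_\tau,z_\tau)$ be any optimal decision, and let $\tau\to1$. The decision $(\tau,z^1)$ is not flagged, and its utility $g(\tau)-c(p(\tau),z^1)$ tends to $g(1)$ by (A2). Therefore
$$g(s_\tau)-c(p(s_\tau),z_\tau)-\beta F(z_\tau)\ge g(1)-o(1).\tag{4}$$
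By (2), the left side is at most $g(s_\tau)-bs_\tau(1-s_\tau)$. By (3) and compactness, $s_\tau\to1$. Then (4) gives $c(p(s_\tau),z_\tau)+\beta F(z_\tau)\to0$. So $F(z_\tau)=0$ eventually, and $z_\tau\to z^1$ by (A3).

Usage thus tends to 1, while baseline usage tends to $a<1$. Quality tends to $q(1)$, which is less than $q(a)$ because $q'(a)<0$. These limits hold for every selection of optimal decisions, so any $\tau$ close enough to 1 gives the required type. ∎

### B.2 Proof of Theorem 1, parts 2 and 3

**Part 2.** In the style model, $B$ depends only on $x$, so (2) holds with a constant $b$ that does not depend on the $y$-coordinates. Take $z^0=(x^0,0)$ and $z^1=(x^1,\sqrt{2b})$, so that $q(s)=-bs^2$. For every $a\in(1/2,1)$ and $s\in[0,1)$,
$$g(s)-g(1)=b(1-s)(1+s-2a)<bs(1-s).$$
So (3) holds, and $q'(a)<0$. The rest of the argument in B.1 now applies with any $a\in(1/2,1)$ below $1/2+\epsilon$.

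**Part 3.** Part 1 shows that convexity is necessary. Conversely, suppose that $A$ is convex and that $h$ is accepted. The $\|\cdot\|_*$-distance from the detected attributes of $m(\alpha)$ to $A$ is convex in $\alpha$, nonnegative, and zero at $\alpha=0$. It is therefore nondecreasing, and so is $B(m(\alpha))$. By (1), no usage above the baseline is better than the baseline. The tie-breaking rule completes the proof. ∎

## C Proofs for Section 4

For Theorem 2, an affine change of variables lets us assume that $H=\Gamma$ and $L=\mathcal N(\mu,\Sigma)$. This change preserves convexity, half-spaces, and the ordering of the covariances.

### C.1 Proof of Theorem 2, part 1

By Theorem 1, a safe region $A$ is convex. If $\mathrm{FPR}=0$, then $\mathrm{TPR}=0$. Otherwise, write $\Gamma(A)=\Phi(t)$, where $t$ is finite and $-t\le\Phi^{-1}(\delta)$. Let $\lambda\le1$ be the largest eigenvalue of $\Sigma$, and let $M=\lambda I-\Sigma\succeq0$.

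**A concave function.** For $Z\sim\Gamma$, define
$$f(x)=\Phi^{-1}\big(\mathbb P[x+\Sigma^{1/2}Z\in A]\big).$$
This function is finite and smooth, and $\mathrm{TPR}=\Phi(-f(\mu))$. It is concave, by (F2) applied to translates of $\Sigma^{-1/2}A$. By (F3), $f(\mu+\Sigma^{1/2}w)\le f(\mu)+\|w\|_2$ for all $w$. Hence $g=\nabla f(\mu)$ satisfies $g^\top\Sigma g\le1$.

**Comparison with $H$.** Let $Y\sim\mathcal N(0,M)$ be independent of $Z$, so that $Y+\Sigma^{1/2}Z\sim\mathcal N(0,\lambda I)$. Then
$$\Phi\Big(\frac t{\sqrt\lambda}\Big)\le\Gamma\Big(\frac A{\sqrt\lambda}\Big)=\mathbb E\,\Phi(f(Y))\le\mathbb E\,\Phi\big(f(\mu)+g^\top(Y-\mu)\big)=\Phi\left(\frac{f(\mu)-g^\top\mu}{\sqrt{1+g^\top Mg}}\right).$$
The first inequality is (F2), and the second is concavity of $f$. Rearranging gives
$$f(\mu)\ge g^\top\mu+\frac t{\sqrt\lambda}\sqrt{1+g^\top Mg}.\tag{5}$$

**Recovering a half-space.** Let $v$ be an eigenvector of $\Sigma$ for $\lambda$, with its sign chosen so that $v^\top\mu\le0$. Since $g^\top\Sigma g\le1$, there is $s\ge0$ such that $w=g+sv$ satisfies $w^\top\Sigma w=1$. We have $w^\top\mu\le g^\top\mu$. Since $Mv=0$, we also have
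$$1+g^\top Mg=1+w^\top Mw=\lambda\|w\|_2^2.$$
So (5) yields $f(\mu)\ge w^\top\mu+t\|w\|_2$. With $u=-w$, which satisfies $u^\top\Sigma u=1$, we obtain
$$\mathrm{TPR}\le\Phi\big(u^\top\mu+\Phi^{-1}(\delta)\|u\|_2\big)\le R(\delta).$$
The best half-space attains $R(\delta)$. By Theorem 1, it is safe in the style model with norm costs. ∎

### C.2 Proof of Theorem 2, part 2

Let $\{u^\top x\le t\}$ be a best half-space, where $\|u\|_2=1$ and $t=\Phi^{-1}(1-\delta)$. Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda>1$, with its sign chosen so that $u^\top v\le0$. For large $n$, let $\epsilon_n=\Phi(-n)$ and $t_n=\Phi^{-1}(1-\delta+\epsilon_n)$, and define
$$A_n=\{x:\ u^\top x\le t_n,\ v^\top x\le n\}.$$
This region is convex and hence safe. By a union bound, its false positive rate is at most $\delta$.

Since $0\le t_n-t=O(\epsilon_n)$, we have $L(u^\top x>t_n)\ge R(\delta)-O(\epsilon_n)$. Under $L$, the jointly Gaussian variables $u^\top x$ and $v^\top x$ have covariance $\lambda u^\top v\le0$. The conditional probability of $\{u^\top x\le t\}$ is thus nondecreasing in $v^\top x$, so this event is nonnegatively correlated with $\{v^\top x>n\}$. It follows that
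$$L(A_n^c)\ge R(\delta)-O(\epsilon_n)+L(u^\top x\le t)\cdot\Phi\left(\frac{v^\top\mu-n}{\sqrt\lambda}\right).$$
Because $\lambda>1$, the last term divided by $\epsilon_n$ tends to infinity. So $L(A_n^c)>R(\delta)$ for large $n$. ∎

### C.3 Proof of Theorem 3

By Theorem 1, $A$ is convex. Applying (F4) after standardizing $H_j$, we can write a sample from $L_j$ as the midpoint of two vectors that each have law $\mathcal N(\mu_j',\Sigma_j)$. If both vectors lie in $A$, so does their midpoint. A union bound and (F3) give
$$L_j(A^c)\le2\,T_\Delta(H_j(A^c)).$$
The function $T_\Delta$ is concave, since its derivative $\exp(-\Delta\Phi^{-1}(p)-\Delta^2/2)$ is nonincreasing. Averaging over $j$ and applying Jensen's inequality proves the bound.

For sharpness, take the style model with norm costs and $d=1$. Let $H=\mathcal N(0,1)$, $L=\mathcal N(\epsilon,\epsilon^4)$, and $A=(-\infty,0]$, which is safe. For $0<\epsilon<1$, the hypotheses hold with $\Delta=\epsilon$. As $\epsilon\to0$, we have $\mathrm{TPR}=\Phi(1/\epsilon)\to1$ and $T_\epsilon(\mathrm{FPR})=\Phi(\epsilon)\to1/2$. ∎

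## D Proofs for Section 5

### D.1 Proof of Proposition 1

For the first claim, let $x_H\sim H$ and $x_L\sim L$ be independent. Set $W=x_L-x_H$ and $X=(1-\alpha_0)x_H+\alpha_0x_L$. These vectors are jointly Gaussian, with cross-covariance $(\alpha_0\sigma^2-(1-\alpha_0))\Sigma_H=0$, so they are independent. Since $\Sigma_W=(1+\sigma^2)\Sigma_H$, we get $\theta=\Delta/\sqrt{1+\sigma^2}$.

For the second claim, let $\mu=\mu_L-\mu_H$ and
$$\Sigma_W=\frac{\Sigma_H-\Sigma_L}{2\alpha_0-1},\qquad\Sigma_X=\Sigma_L-(1-\alpha_0)^2\Sigma_W.$$
Both matrices are positive definite when $\alpha_0$ is close enough to 1. Take $X\sim\mathcal N(\mu_H+\alpha_0\mu,\Sigma_X)$. Then $X+(1-\alpha_0)W\sim L$. Also $X-\alpha_0W\sim H$, because $\Sigma_X+\alpha_0^2\Sigma_W=\Sigma_L+(2\alpha_0-1)\Sigma_W=\Sigma_H$. ∎

### D.2 Proof of Theorem 4

By (1), the usage $\alpha$ is the smallest minimizer over $[0,1]$ of
$$J(t)=\tfrac k2(t-a)^2+B\big(X+(t-\alpha_0)W\big).$$
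Let $\tilde\alpha$ be the smallest minimizer over $[\underline\alpha,1]$, and let $S=S(X,W,a)=\tilde\alpha-a$. Whenever $\alpha\ge\underline\alpha$, we have $\alpha=\tilde\alpha$. Hence
$$\mathbb P[\alpha-a\ne S]\le\mathrm{Exit}.\tag{6}$$

**Ties have probability zero.** Fix $X$ and $W$. Suppose that $t$ and $t'$ are minimizers over $[\underline\alpha,1]$ for baselines $a<a'$. Adding the two optimality inequalities gives $(t'-t)(a'-a)\ge0$, so $t\le t'$. The open intervals between the smallest and largest minimizers are therefore disjoint for different baselines, and only countably many are nonempty. Since $a$ has a density and is independent of $(X,W)$, the minimizer is almost surely unique.

**Reflection.** The map $t\mapsto2\alpha_0-t$ preserves $[\underline\alpha,1]$. It carries the objective of $(X,W,a)$ to the objective of $(X,-W,2\alpha_0-a)$. By uniqueness,
$$S(X,-W,2\alpha_0-a)=-S(X,W,a)\quad\text{almost surely}.$$
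Let $\mathbb P'$ be the law of the reflected triple. It differs from $\mathbb P$ only in that the Gaussian vector has mean $-\mu$ instead of $\mu$. These means are at Mahalanobis distance $2\theta$, so (F3) gives
$$\mathbb P[S<-s]\le T_{2\theta}\big(\mathbb P'[S<-s]\big)=T_{2\theta}\big(\mathbb P[S>s]\big).\tag{7}$$

**Part 1.** This follows from (6), (7), and the monotonicity of $T_{2\theta}$. Note that $\mathrm{Up}_s+\mathrm{Exit}\le1$, since the two events are disjoint.

**Part 2.** If $\mu=0$, then $\mathbb P'=\mathbb P$, so $S$ is symmetric and $\mathbb E[S]=0$. The claim follows from (6) and $|\alpha-\tilde\alpha|\le1$.

**Part 3.** We first show that $\mathbb P[S<0]\le\Phi(\theta)$. If $\mathbb P[S>0]\ge\Phi(-\theta)$, this holds because the events are disjoint. Otherwise it follows from (7) with $s=0$.

Next, let $\xi=X+(a-\alpha_0)W$, so that $\mathrm{Game}=\mathbb P[0<\operatorname{dist}_*(\xi,A)<\beta]$. Given $a$, the pair $(\xi,W)$ has a joint density. Since $B$ is Lipschitz, Rademacher's theorem shows that it is almost surely differentiable at $\xi$.

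On the event that defines $\mathrm{Game}$, let $x'$ be a point of $A$ nearest to $\xi$ in $\|\cdot\|_*$. Then $B(\xi)>0$, and $B(\xi+t(x'-\xi))\le(1-t)B(\xi)$ for $t\in[0,1]$. So $\nabla B(\xi)\neq0$. By the joint density, $J'(a)=\nabla B(\xi)^\top W\ne0$ almost surely on this event. Since $a$ is almost surely in the interior of $[\underline\alpha,1]$, it is then not a minimizer.

We conclude that $\mathbb P[S\ne0]\ge\mathrm{Game}$, and so $\mathbb P[S>0]\ge\mathrm{Game}-\Phi(\theta)$. Applying (6) proves the claim.

**Part 4.** From $J(\alpha)\le J(a)$ and $0\le B\le\beta$, we get $\frac k2(\alpha-a)^2\le\beta$. If $\beta\le k\eta^2/2$, this gives $\alpha\ge a-\eta\ge\underline\alpha$.

With norm costs, the second term of $J$ is $\|W\|_*$-Lipschitz. If $k|\alpha-a|>\|W\|_*$, then a small move from $\alpha$ toward $a$ lowers $J$, which is a contradiction. So $|\alpha-a|\le\|W\|_*/k$, and $\alpha<\underline\alpha$ requires $\|W\|_*>k\eta$. ∎

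### D.3 Proof of Proposition 2

Let $u$ be the unit vector in the direction of $\Sigma_W^{-1}\mu$, or any unit vector if $\mu=0$. With $\omega=\sqrt{u^\top\Sigma_Wu}$, we have $u^\top W/\omega\sim\mathcal N(\theta,1)$.

Write $x(t)=X+(t-\alpha_0)W$. Choose $K$ so that the event
$$E=\{|u^\top x(0)|<K,\ |u^\top x(1)|<K\}$$
has probability at least $1-\epsilon$. Set
$$A=\{x:u^\top x\le-K\},\qquad\beta=\frac{k\eta^2}2,\qquad\kappa=\frac\beta{2K},\qquad\|\cdot\|_*=\kappa\|\cdot\|_2.$$
By part 4 of Theorem 4, $\mathrm{Exit}=0$.

On $E$, we have $B(x(t))=\kappa(u^\top x(t)+K)\in(0,\beta)$ for all $t\in[0,1]$. This shows that $\mathrm{Game}\ge1-\epsilon$. It also shows that $J$ agrees on $[0,1]$ with a quadratic whose minimizer is $a-\kappa u^\top W/k$. This point lies in $[0,1]$, because $\kappa|u^\top W|/k<\eta^2/2<\eta$ on $E$, and $a\in[\underline\alpha+\eta,1-\eta]$ by symmetry.

Hence $\alpha-a=-\kappa u^\top W/k$ on $E$. Let $s=\tau\kappa\omega/k$. On $E$, usage falls by more than $s$ exactly when $u^\top W/\omega>\tau$, and rises by more than $s$ exactly when $u^\top W/\omega<-\tau$. These two events have probabilities $\Phi(\theta-\tau)$ and $\Phi(-\theta-\tau)$. Since $\mathbb P[E^c]\le\epsilon$, the claim follows. ∎
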